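# TIGHT LOWER BOUNDS FOR SCALING ALGORITHMS FOR THE ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaling algorithm is usually analyzed by multiplying the number of scales by the worst case for one scale. This paper shows that for the assignment problem the worst case can occur in every scale of a single execution. The algorithm of Gabow and Tarjan takes $\Omega(\sqrt n\,m\log(nN))$ time, however it breaks ties, on graphs of any density whose costs are $0$ and $N$. Here $n$ is the number of vertices on a side, $m$ is the number of edges, and $n+1$ and $N$ are powers of two. The $O(n^{3/4}m\log N)$ bound for Gabow's exact scaling algorithm is also tight. Finally, any exact scaling method that keeps the duals of the free vertices on one side fixed during a scale needs $\Omega(\min\{n,\sqrt n\log N\})$ rounds. This holds for every base and with unlimited computation in each round, and it is best possible.

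**Key words.** assignment problem, matching, scaling, primal-dual algorithms, worst-case examples

**AMS(MOS) subject classifications.** 68Q25, 68R10, 05C70

## 1. Introduction.

Gabow and Tarjan [GT] solve the assignment problem in $O(\log(nN))$ scales, each made of $O(\sqrt n)$ linear-time phases. Their analysis charges every scale in full. There is reason to suspect that this is too generous. A hard scale moves the dual variables a long way, and the next scale starts from the result. Moreover, the last $\log n$ scales serve only to remove the error of an approximation and bring no new information about the costs. So it is natural to ask whether the phases can be amortized over the scales. This paper shows that they cannot.

The results appear in Table 1. Each lower bound matches the upper bound beside it.

TABLE 1
*Bounds for scaling methods.*

| Method | Known upper bound | New lower bound |
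|---|---|---|
| Approximate scaling (time) | $O(\sqrt n\,m\log(nN))$ [GT] | $\Omega(\sqrt n\,m\log(nN))$, for $n+1$ and $N$ powers of two |
| Exact scaling (time) | $O(n^{3/4}m\log N)$ [G85] | $\Omega(n^{3/4}m\log N)$, for $N+1$ a power of two |
| Best anchored exact scaling method (rounds) | $O(\min\{n,\sqrt n\log N\})$ [K55], [G85] | $\Omega(\min\{n,\sqrt n\log N\})$ |

The first row includes $N=1$. Thus for 0-1 costs the algorithm really can take a factor of $\log n$ longer than the worst case of cardinality matching [HK]. In our example every cost bit after the first is zero and every perfect matching is optimal. The error that a scale is allowed to leave in the duals, once doubled, is precisely what makes the next scale hard. That scale then leaves the same error again.

The second row concerns the earlier algorithm of Gabow [G85], which computes exact duals in each scale. It shows that the gain of about $n^{1/4}$ in [GT] is real and is not an artifact of the analyses. A related example has augmenting paths of total length $\Omega(n^{3/2})$ in every scale, against $O(n\log n)$ for approximate duals.

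The third row applies to a whole class of algorithms. Call a method *anchored* if a free vertex on one designated side keeps the dual value it had at the start of the scale. The Hungarian method, the auction method [Ber] and both algorithms above are anchored. A round may make any other change to the matching and the duals that results in a feasible pair. With exact duals, no such method improves on the better of binary scaling and no scaling. A bound of $\Omega(\sqrt n)$ rounds per scale persists when the duals may err by less than $1/6$.

The closest earlier work gives hard instances for algorithms without costs. Even and Tarjan [ET] show that $\Omega(\sqrt n)$ phases can occur for unit vertex capacities. Hegerfeld and Kratsch [HeK] obtain this many phases from disjoint paths of different lengths, a device that we borrow. Konrad, Naidu, Walton and Wang [KNWW] give a hard instance for an auction algorithm for cardinality matching. For problems with costs, Radzik and Goldberg [RG] give tight bounds on the number of scales in strongly polynomial cost scaling. The idea of sending successive cheapest paths back and forth, used in § 3.2, is due to Zadeh [Z]. We know of no earlier instance that is hard for the above algorithms in all scales at once.

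Our bounds concern methods and not the problem itself. Duan, Pettie and Su [DPS] replace $\log(nN)$ by $\log N$ when the matching need not be perfect. Entirely different techniques solve minimum-cost flow with polynomially bounded data in almost-linear time [CKL], [BCK], and near-linear time has been announced [NL].

Section 2 treats approximate scaling, § 3 treats exact scaling and anchored methods, and § 4 discusses the limits of the results. We end this section with notation.

A graph has sides $V_0,V_1$ of $n$ vertices each, and integral costs $c(e)\in[0..N]$. Here $[i..j]$ is the set of integers between $i$ and $j$. Logarithms are binary. Given duals $y$, the *reduced cost* of an edge is $r(vw)=c(vw)-y(v)-y(w)$. The edge is *tight* if this is zero. The *net cost* of an alternating path is the cost of its unmatched edges minus the cost of its matched edges. To *pad* a graph is to add isolated edges of cost zero until each side has $n$ vertices.

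## 2. Approximate scaling.

Section 2.1 recalls the algorithm of [GT]. Section 2.2 forces many phases in every scale, and § 2.3 makes these phases expensive.

### 2.1. The algorithm.

The given costs are multiplied by $n+1$ and written with $\lfloor\log((n+1)N)\rfloor+1$ bits. There is one scale for each bit. The current costs and duals are initially zero. A scale doubles each current cost, adds its next bit $b(e)$, and replaces each dual $y$ by $2y-1$. It then runs a routine *match* on the reduced costs and adds the resulting duals to $y$. Hence if $r(e)$ is the reduced cost at the end of the previous scale, *match* receives the cost

$$2r(e)+2+b(e). \tag{1}$$

For the first scale $r(e)=0$. An optional heuristic deletes $e$ when (1) is at least $6n$.

The routine *match* starts from the empty matching and zero duals. It keeps $r=0$ on matched edges and $r\ge-1$ on the others. An edge is *eligible* if it is matched or has $r=-1$. The following *phase* is repeated.

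*Step* 1. Augment along a maximal family of disjoint augmenting paths of eligible edges, and subtract one from the dual of each $V_1$-vertex on these paths. Stop if the matching is perfect.

*Step* 2. Starting from the free $V_0$-vertices, grow a forest of alternating paths of eligible edges until it contains a free $V_1$-vertex. Whenever it cannot grow, raise the duals of its $V_0$-vertices and lower those of its $V_1$-vertices by the least amount that lets it grow. □

Call the sum $\Delta$ of these amounts the *time*. Call a vertex *reached* if an alternating path of eligible edges leads to it from a free $V_0$-vertex. We use three immediate properties.

(P1) Each $v\in V_0$ has $y(v)\le\Delta$ and each $w\in V_1$ has $y(w)\le0$, with equality for free vertices.

(P2) Time advances only when no augmenting path is eligible. As it advances, the duals of exactly the reached vertices change, at unit rate.

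(P3) Augmentations at different times belong to different phases.

By (P2), each connected component can be followed separately as a function of time.

In the rest of § 2, $n+1$ and $N$ are powers of two and every given cost is $0$ or $N$. So $b(e)=0$ in all scales but the first.

### 2.2. A cycle that reproduces its costs.

For $t\ge2$ let $C_t$ be the cycle formed by two paths of $2t$ edges that join two $V_1$-vertices, the *foot* and the *head*. Starting at the foot, the given costs along each path are $0,N,0,N,\ldots$.

A *labeling* of $C_t$ chooses a source $z\in V_0$ and a sink $\omega\in V_1$ that divide it into two arcs:

$$\text{long arc: }\ z,w_1,v_1,\ldots,w_t,v_t,\omega;\qquad \text{short arc: }\ z,w'_1,v'_1,\ldots,w'_{t-1},v'_{t-1},\omega .$$

The edges $w_iv_i$ and $w'_iv'_i$ are *inner edges*, and the others are *links*. The costs received by *match* are *standard* if, for some labeling, inner edges and links cost $0$ and $2$ on the long arc, and $2$ and $4$ on the short arc.

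LEMMA 2.1. *Let $C_t$ be a component of the graph. Its costs are standard in every scale after the first. Its last augmentation occurs at time $2t+2$ in the first scale and at time $3t+2$ in every other scale.*

*Proof.* We follow the first scale and a scale with standard costs together, and show that each leads to standard costs.

In the first scale, by (1), each $V_0$-vertex has an edge of cost $2$ toward the foot and an edge of cost $3$ toward the head. At time $3$ all of these vertices are matched along their cheaper edges, except for one of the two neighbors of the foot. The two outcomes are symmetric. Label the cycle with this free neighbor as $z$, the foot as $w_1$ and the head as $\omega$. Then the inner edges and $zw_1$ cost $2$, and the other links cost $3$.

With standard costs, the inner edges of the long arc are matched at time $1$ and those of the short arc at time $3$. No link is eligible up to then.

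So in both cases only $z$ and $\omega$ are free after time $3$. An inner edge $wv$ of cost $\gamma$ is matched, with $y(v)=\gamma+1$ and $y(w)=-1$. The search from $z$ now moves along both arcs. A link $zw$ becomes eligible at time $c(zw)+2$. Suppose the inner edge $wv$ is reached at time $T$ and the following link costs $\gamma+g$. This link becomes eligible at time $T+g$ if it leads to $\omega$, and at time $T+g+1$ otherwise. We obtain the following times, where the columns for $\omega$ show when each arc would deliver the search to it.

| | $w_i,v_i$ | $\omega$ by the long arc | $w'_i,v'_i$ | $\omega$ by the short arc |
|---|---|---|---|---|
| first scale | $2i+2$ | $2t+3$ | $2i+3$ | $2t+2$ |
| standard costs | $3i+1$ | $3t+3$ | $3i+3$ | $3t+2$ |

In both cases the short arc wins by one unit, and it is augmented at the stated time. By then $w_t$ has been reached. So every link of the long arc has $r=-1$, except that $r(v_t\omega)=0$. The augmentation lowers the duals of $\omega$ and all $w'_i$. This gives $r=1$ on $v_t\omega$ and on the inner edges of the short arc. The remaining edges are matched and have $r=0$.

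By (1), the next costs are $0,2,4$ for $r=-1,0,1$. They are standard for the labeling whose arcs are

$$v_t,w_t,v_{t-1},\ldots,v_1,w_1,z,w'_1\qquad\text{and}\qquad v_t,\omega,v'_{t-1},w'_{t-1},\ldots,v'_1,w'_1. \tag{2}$$

The lemma follows by induction. □

The cycles $C_2,\ldots,C_q$ together have fewer than $q(q+1)$ vertices on a side. By (P3) they force at least $q-1$ phases in every scale.

### 2.3. Making the phases expensive.

We now add many edges that the search must scan. They must neither disturb the cycles nor become costly enough to be deleted.

Let $q\ge40$ and $d\ge1$. Let $x$ be the $\lceil q/2\rceil$th $V_0$-vertex on one of the two paths from the foot to the head of $C_q$. Form $H$ from $C_q$ by adding sets $X_0\subseteq V_0$ and $X_1\subseteq V_1$ of $d$ new vertices each. Join every vertex of $X_0\cup\{x\}$ to every vertex of $X_1$ by an edge of given cost zero.

LEMMA 2.2. *If $H$ is a component of the graph, the conclusions of Lemma 2.1 still hold for $C_q$. In* match *every new edge costs at most $4$. In each scale after the first, all of $X_0$ is reached from time $3q/2+16$ until the last augmentation in $H$.*

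*Proof.* We add to the induction the hypothesis that the new edges at $x$ have costs in $[0..2]$ and the other new edges have costs in $[0..4]$. In the first scale they all cost $2$.

Vertex $x$ has a label $v_i$ or $v'_i$ with $|i-q/2|\le1$. This is true in the first scale, and (2) replaces $i$ by $q-i$. Let $ox$ be the inner edge at $x$, of cost $\gamma\le2$, and let $uo$ be the link before it. Put $Y=X_0\cup X_1\cup\{o,x\}$. Only two edges leave $Y$, namely $uo$ and the link at $x$. Both cost more than $\gamma$.

Consider the period before the search from $z$ reaches $u$. We have $y(u)\le\gamma+1$, so $uo$ is ineligible. While $o$ is free, feasibility gives $y(x)\le\gamma+1$. Vertex $o$ can be matched only to $x$, and this leaves $y(x)=\gamma+1$ and $y(o)=-1$. Afterwards $x$ can be reached only through $uo$. So the link at $x$ is ineligible too. Hence during this period the vertices outside $Y$ behave as in Lemma 2.1. In particular the period lasts until at least time $2i>8$.

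We claim that $Y$ is perfectly matched by the end of time $8$. If $x$ is free then $\Delta\le3$. Suppose $v\in X_0$ is free. Then some $w\in X_1$ is free or is matched to $x$. In both cases $y(w)\ge-3$, and $r(vw)\ge-1$ gives $\Delta\le8$. This proves the claim.

Thus after time $8$, $x$ is matched to $o$ with the same duals as in Lemma 2.1, and $X_0$ is matched to $X_1$. By (P1), $y(w)\ge-8$ for each $w\in X_1$ until the search from $z$ reaches it. An alternating path that enters $X_1$ can neither leave $X_0\cup X_1$ nor end at a free vertex. So the rest of the scale proceeds on $C_q$ as before.

The search reaches $x$ at a time $T$, where $T\le q+5$ in the first scale and $T\le3q/2+6$ in the others. Time $T+10$ precedes the last augmentation, and by then $y(x)\ge11$. A vertex $w\in X_1$ not reached earlier now has $r(xw)\le2-11+8=-1$. So all of $X_1$, and hence all of $X_0$, is reached. These vertices stay reached until the last augmentation.

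It remains to restore the hypothesis. The edge by which the search first enters $X_1$ has $r=-1$ at the end of the scale. Let $w,w'\in X_1$ and let $v$ be the mate of $w'$. The given costs of the new edges are zero and $r(vw')=0$, so

$$r(vw)=r(xw)-r(xw').$$

The left side is at least $-1$ for all $w,w'$. Hence $r(xw)\in\{-1,0\}$ and $|r(vw)|\le1$. Now apply (1). □

Given $m\in[n..n^2]$, take $q=\lfloor\sqrt{n/2}\rfloor-1$ and $d=\lfloor\sqrt m/2\rfloor$. Pad the union of $C_2,\ldots,C_{q-1}$ and $H$. The graph has $\Theta(m)$ edges. No cost in *match* exceeds $4$, so the heuristic deletes nothing.

Fix a scale after the first and an integer $t$ with $2q/3\le t\le5q/6$. Consider the execution of Step 2 that follows the augmentation of $C_{t-1}$ at time $3t-1$. It adjusts the duals, so it first scans every edge at a reached $V_0$-vertex. These vertices include $X_0$, and $t-1$ vertices in each of $C_t,\ldots,C_q$. So this step takes $\Omega(d^2+q^2)=\Omega(m)$ operations. There are $\Omega(\sqrt n)$ choices of $t$.

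THEOREM 2.1. *Let $n+1$ and $N\ge1$ be powers of two, with $n$ sufficiently large, and let $m\in[n..n^2]$. There is a graph with $\Theta(m)$ edges and costs $0$ and $N$ on which every execution of the Gabow–Tarjan algorithm has $\Omega(\sqrt n)$ phases in every scale and running time $\Omega(\sqrt n\,m\log(nN))$. This holds with or without the deletion heuristic.* □

## 3. Exact scaling and extensions.

Exact duals leave no error to reproduce. Instead we use graphs on which a scale must end with all reduced costs zero, so that the next digit can pose the same problem again. Section 3.1 constructs these graphs. Section 3.2 applies them to the algorithm of [G85], and § 3.3 to anchored methods.

### 3.1. Graphs built from trees.

A matching with real duals is *$\epsilon$-feasible* if $r\ge-\epsilon$ on all edges and $r\le0$ on matched edges.

Let $T$ be a tree with positive integral edge weights $f$. We call its vertices *nodes*. The graph $G(T)$ has a set $B_e$ of $2f(e)$ vertices of $V_0$ for each tree edge $e$. For each node $x$ it has a set $W_x\subseteq V_1$, whose size is the total weight of the edges at $x$. If $e=xx'$, all of $B_e$ is joined to all of $W_x\cup W_{x'}$.

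Splitting each $B_e$ evenly between the two ends of $e$ gives a perfect matching. Induction from the leaves shows that every perfect matching splits each $B_e$ evenly.

Give each $w\in V_1$ an integral *height* $\pi(w)$. For $v\in V_0$ let $\pi(v)$ be the least height of a neighbor, and put

$$c(vw)=\pi(w)-\pi(v).$$

An augmenting path from $v\in V_0$ to $w\in V_1$ then has net cost $\pi(w)-\pi(v)$.

If all $c(e)<\alpha$, the *repeated cost* of $e$ is the number whose $L$ digits in base $\alpha$ all equal $c(e)$. Its first $s$ digits form the number $\lambda_sc(e)$, where $\lambda_0=0$ and $\lambda_s=\alpha\lambda_{s-1}+1$. For costs $\lambda c$ and duals $y$, define the *price* of $w\in V_1$ as $p(w)=\lambda\pi(w)-y(w)$.

LEMMA 3.1. *Consider an $\epsilon$-feasible matching of $G(T)$ for costs $\lambda c$.*

(a) *If the mate of $w$ is adjacent to $w'$, then $p(w)\le p(w')+\epsilon$.*

(b) *If the matching is perfect, prices at equal or adjacent nodes differ by at most $2\epsilon$. If in addition $\epsilon=0$, every edge is tight.*

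*Proof.* Every edge has $r(vw)=p(w)-\lambda\pi(v)-y(v)$. If $v$ is the mate of $w$, then $p(w)-p(w')=r(vw)-r(vw')\le\epsilon$. This gives (a), and also (b) for equal nodes.

Now let $w\in W_x$, $w'\in W_{x'}$ and $e=xx'$. Some $w''\in W_x$ has its mate in $B_e$. So $p(w)\le p(w'')+\epsilon\le p(w')+2\epsilon$. For $\epsilon=0$ all prices are equal, and every edge at a $V_0$-vertex has the same reduced cost as the matched one. □

### 3.2. The exact algorithm.

The method of [G85], stated for minimization, is as follows. A scale doubles the costs and duals, adds the next bit to each cost, and solves the problem given by the reduced costs. It starts from the empty matching and zero duals, maintains $0$-feasibility, and alternates two steps.

*Step* 1. Extend the matching to a maximum matching of the tight edges by Hopcroft–Karp phases. A phase does a breadth-first search from the free $V_0$-vertices and augments along a maximal family of disjoint shortest augmenting paths. Stop if the matching is perfect.

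*Step* 2. Adjust the duals as in § 2.1, with tight edges in place of eligible ones. □

We call this the *exact algorithm*. Property (P1) holds for it. Hence every augmenting path has net cost at least $\Delta$, with equality if and only if all its edges are tight.

Let $h$ be even. The tree $T_\ell$ has a *central path* of $\ell$ edges with ends $x_0,x_1$ and all heights zero. (In this section the vertices of a node share one height.) For each $i\in[1..h]$ attach two paths of $i$ edges. The *falling branch* has heights $-1,\ldots,-i$ and hangs from $x_{i\bmod2}$. The *rising branch* has heights $1,\ldots,i$ and hangs from the other end of the central path. All weights are one. The costs in $G(T_\ell)$ are $0$ and $1$.

LEMMA 3.2. *Let $G(T_\ell)$ with costs $c$ be a component of the problem in a scale. For each $i\in[1..h]$ the exact algorithm augments it at time $2i$, along a path with $2i+\ell$ or $2i+\ell+1$ unmatched edges.*

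*Proof.* At time zero the algorithm finds a maximum matching of the zero-cost edges. For a branch edge $e$, these join $B_e$ only to the lower end of $e$. Each of $x_0,x_1$ has $h+1$ vertices, and its $h/2$ rising branches supply $h$ mates. So the zero-cost component containing the central path has a perfect matching. The other zero-cost components are copies of $K_{2,2}$, except at the tips of the branches. Thus for each $i$ exactly two vertices remain free. One is a vertex $s_i$ on the last edge of falling branch $i$, with $\pi(s_i)=-i$. The other is the single vertex $t_i$ at the tip of rising branch $i$, with $\pi(t_i)=i$.

Suppose inductively that the free vertices are the $s_j,t_j$ with $j\ge i$. We construct a matching whose free vertices are those with $j>i$. On branches $j\le i$ split each $B_e$ evenly. On branches $j>i$ send each $B_e$ to its lower end, omitting $s_j$. Since the branches alternate between $x_0$ and $x_1$, these two nodes receive $h+\sigma$ and $h-\sigma$ mates, with $|\sigma|\le1$. Split each $B_e$ of the central path into parts of sizes $1-\sigma$ and $1+\sigma$ to complete the matching.

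Its symmetric difference with the current matching contains an augmenting path from $s_i$ to $t_i$. This path has net cost $2i$, and a path between any other two free vertices of the component has greater net cost. So the next augmentation in the component joins $s_i$ to $t_i$, at time $2i$.

The path used is a shortest tight augmenting path. Suppose it visits $w$ and later $w'$ in the same set $W_x$. Both are matched, so their prices are equal by Lemma 3.1(a). Then the vertex preceding $w$ has a tight edge to $w'$, which shortens the path. Hence the $V_1$-vertices of the path trace a simple path of $T_\ell$. It runs from an end of the last edge of falling branch $i$ to the tip of rising branch $i$, so it has $2i+\ell$ or $2i+\ell+1$ nodes. □

Take the union of the graphs $G(T_\ell)$ for $\ell\in[1..h^2]$. It has at most $5h^4$ vertices on a side and $O(h^4)$ edges. The paths of one phase have equal length and are used at the same time. So after time zero a phase serves at most two components, and there are at least $h^3/2$ phases.

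Consider a phase at time $2i$ that serves a component with $h^2/4\le\ell\le h^2/2$. The components with index at least $\ell+2$ are still waiting, since their paths are longer. The breadth-first search visits at least $\ell$ vertices in each of them. So the phase takes $\Omega(h^4)$ operations.

To obtain denser graphs, attach to $x_1$ in $T_{h^2}$ a leaf of height zero by an edge $e$ of weight $d$. Lemma 3.2 is unaffected, because $B_e$ can be split evenly throughout its proof. When $i$ is odd, the search just considered passes through $x_1$. All prices in $W_{x_1}$ are equal, so it reaches this entire set. It then scans the edges of the $d$ vertices of $B_e$ that are matched there. This takes $\Omega(d^2)$ operations.

Let $h$ be the largest even integer with $5h^4\le n/2$, and let $d=\lfloor\sqrt m/4\rfloor$. Pad the graph and use repeated costs in base two. By Lemma 3.1(b) every scale ends with all edges tight. So every scale solves the problem with costs $c$.

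THEOREM 3.1. *Let $n$ be sufficiently large, $m\in[n..n^2]$ and $N=2^L-1$ with $L\ge1$. There is a graph with $\Theta(m)$ edges and costs $0$ and $N$ on which every execution of the exact algorithm takes $\Omega(n^{3/4})$ phases and $\Omega(n^{3/4}m)$ operations in each of its $L$ scales.* □

Gabow and Tarjan bound the total length of the augmenting paths in one of their scales by $O(n\log n)$ [GT, Corollary 2.1]. The single graph $G(T_{h^2})$, which has $\Theta(h^2)$ vertices, shows that this depends on approximate duals.

COROLLARY 3.1. *The augmenting paths of the exact algorithm can have total length $\Omega(n^{3/2})$ in every scale.* □

### 3.3. Anchored methods.

An *anchored method with error $\epsilon$* receives costs and starting duals $y_0$ on $V_1$. It produces $\epsilon$-feasible pairs $(M_1,y_1),\ldots,(M_R,y_R)$, called *rounds*, with $M_R$ perfect. Put $M_0=\emptyset$. The only further rule is

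$$y_i(w)=y_0(w)\quad\text{for each } w\in V_1\text{ that is free in }M_{i-1}. \tag{3}$$

The method may know the entire input and compute without limit. It may also reuse any feasible part of the previous scale's matching. In *scaling with base $\alpha$*, scale $s$ runs such a method on the first $s$ digits of the costs. Its starting duals are $\alpha$ times the previous final duals (initially zero), plus any common constant.

Each execution of Step 1 of the exact algorithm is one round with $\epsilon=0$. Each phase of *match* is one round with $\epsilon=1$, if we record the duals from the start of Step 1.

Let $T$ be a path with nodes $0,\ldots,k$, where $k\ge1$. For a positive integer $D$, give the edge between $j-1$ and $j$ weight $f_j=(k+1-j)D$, and call its vertex set $B_j$. Put $f_{k+1}=0$ and $B_{k+1}=\emptyset$. Then $G(T)$ has $k(k+1)D$ vertices on a side.

Divide $W_j$ into $D$ classes $Z_{jD},\ldots,Z_{jD+D-1}$, of which all but the first are singletons. For a positive integer $g$, give class $Z_\tau$ height $g\tau$. All costs $c$ are at most $g(2D-1)$.

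LEMMA 3.3. *Suppose that for costs $\lambda c$ and every $\tau$, each starting price in $Z_{\tau+1}$ exceeds each starting price in $Z_\tau$ by more than $2\epsilon$. Then an anchored method with error $\epsilon$ needs at least $(k+1)D$ rounds.*

*Proof.* Let $M_i$ be the first matching that covers $Z_{\tau+1}$. It suffices to show that $M_{i-1}$ covers $Z_\tau$. If it does not, it leaves free some $w\in Z_{\tau+1}$ and some $w'\in Z_\tau$. By (3), $p(w)>p(w')+2\epsilon$ in round $i$.

If the two classes belong to one node, this contradicts Lemma 3.1(a). Otherwise $Z_{\tau+1}$ is the first class of some $W_j$, and $w'\in W_{j-1}$. Then

$$|Z_{\tau+1}|=f_j+f_{j+1}-(D-1)=|B_{j+1}|+1 .$$

So $M_i$ matches some $w''\in Z_{\tau+1}$ to a vertex of $B_j$. Lemma 3.1(a) gives $p(w)\le p(w'')+\epsilon\le p(w')+2\epsilon$, again a contradiction. □

For a given $D\le n/2$ take the largest $k$ with $k(k+1)D\le n$, and pad. Then $n<\frac32(k+1)^2D$, so the lemma gives more than $\sqrt{2nD/3}$ rounds.

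Now use repeated costs in base $\alpha$. If a scale ends with prices $p$, the next starts with prices $\alpha p+\pi$, up to a constant. By Lemma 3.1(b), consecutive classes start at least $g-2\alpha\epsilon$ apart. So Lemma 3.3 applies to every scale provided

$$g>2(\alpha+1)\epsilon\qquad\text{and}\qquad g(2D-1)\le\alpha-1 .$$

When $\epsilon<(\alpha-1)/(2\alpha+2)$ we may take $D=1$ and $g=\alpha-1$. When $\epsilon=0$ we may take $g=1$ and $D=\lfloor\min\{\alpha,n\}/2\rfloor$.

THEOREM 3.2. *Let $n,\alpha\ge2$ and $L\ge1$ be integers, and let $0\le\epsilon<(\alpha-1)/(2\alpha+2)$. (Any $\epsilon<1/6$ qualifies.) There is a graph with costs below $\alpha^L$ on which scaling with base $\alpha$, by any anchored method with error $\epsilon$, takes $\Omega(\sqrt n)$ rounds in each of the $L$ scales. For $\epsilon=0$ the bound is $\Omega(\min\{n,\sqrt{n\alpha}\})$ rounds in each scale. The implied constants are absolute.* □

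The bound for $\epsilon=0$ is attained by the exact algorithm run in base $\alpha$, by the argument of [G85]. The reduced costs are nonnegative, and the previous perfect matching costs less than $\alpha n$. If $F$ vertices of $V_0$ are free, its symmetric difference with the current matching consists of $F$ augmenting paths of net cost at least $\Delta$ and cycles of nonnegative net cost. So $F\Delta<\alpha n$. Each round after the first raises $\Delta$ and lowers $F$ by at least one, which gives $O(\min\{n,\sqrt{n\alpha}\})$ rounds.

COROLLARY 3.2. *Let costs lie in $[0..N]$ with $N\ge2$. In every base, anchored scaling with $\epsilon=0$ takes $\Omega(\min\{n,\sqrt n\log N\})$ rounds in the worst case. Either base two or a single scale attains this bound.*

*Proof.* A base above $N+1$ gives a single scale, just as base $N+1$ does. So assume $\alpha\le N+1$ and apply the theorem with $L=\lfloor\log_\alpha(N+1)\rfloor$. Since $\sqrt\alpha=\Omega(\log\alpha)$, we have $L\sqrt\alpha=\Omega(\log N)$. The upper bound was just shown. □

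## 4. Concluding remarks.

The scaling bounds of [G85] and [GT] cannot be improved by a sharper analysis. In all our examples every perfect matching has the same cost, so the entire effort goes into finding dual variables.

The results have one clear limit. Theorem 2.1 concerns the algorithm as published, while Theorem 3.2 allows arbitrary anchored methods but does not cover $\epsilon=1$. For a single scale it is easy to cover this value. Lemma 3.3 with $D=1$ and $g=3$ gives costs in $[0..3]$ on which every anchored replacement for *match* needs $\Omega(\sqrt n)$ rounds.

Across all scales, however, some restriction on $\epsilon$ is necessary. If $\epsilon\ge\alpha-1$, an exact optimum of one scale is $\epsilon$-feasible in the next after a change of the $V_0$-duals alone. A method with unlimited computation then needs only two rounds per scale. We do not know whether an anchored variant with linear-time rounds and $\epsilon=1$, such as one using the global updates of [GK], can solve all instances in $o(\sqrt n\log(nN))$ rounds for polynomially bounded $N$.

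## REFERENCES

[BCK] J. VAN DEN BRAND, L. CHEN, R. KYNG, Y.P. LIU, R. PENG, M. PROBST GUTENBERG, S. SACHDEVA AND A. SIDFORD, *A deterministic almost-linear time algorithm for minimum-cost flow*, arXiv:2309.16629, 2023.

[Ber] D.P. BERTSEKAS, *The auction algorithm: A distributed relaxation method for the assignment problem*, Ann. Oper. Res., 14 (1988), pp. 105–123.

[CKL] L. CHEN, R. KYNG, Y.P. LIU, R. PENG, M. PROBST GUTENBERG AND S. SACHDEVA, *Maximum flow and minimum-cost flow in almost-linear time*, arXiv:2203.00671, 2022.

[DPS] R. DUAN, S. PETTIE AND H.-H. SU, *Scaling algorithms for approximate and exact maximum weight matching*, arXiv:1112.0790, 2011.

[ET] S. EVEN AND R.E. TARJAN, *Network flow and testing graph connectivity*, SIAM J. Comput., 4 (1975), pp. 507–518.

[G85] H.N. GABOW, *Scaling algorithms for network problems*, J. Comput. System Sci., 31 (1985), pp. 148–168.

[GK] A.V. GOLDBERG AND R. KENNEDY, *Global price updates help*, SIAM J. Discrete Math., 10 (1997), pp. 551–572.

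[GT] H.N. GABOW AND R.E. TARJAN, *Faster scaling algorithms for network problems*, SIAM J. Comput., 18 (1989), pp. 1013–1036.

[HeK] F. HEGERFELD AND S. KRATSCH, *On adaptive algorithms for maximum matching*, arXiv:1904.11244, 2019.

[HK] J. HOPCROFT AND R. KARP, *An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs*, SIAM J. Comput., 2 (1973), pp. 225–231.

[K55] H.W. KUHN, *The Hungarian method for the assignment problem*, Naval Res. Logist. Quart., 2 (1955), pp. 83–97.

[KNWW] C. KONRAD, K.K. NAIDU, A. WALTON AND Y. WANG, *On the Assadi Liu Tarjan auction algorithm for bipartite matching: Simplification, alternative analysis, and hard instance*, arXiv:2607.07439, 2026.

[NL] *Maximum flow and minimum-cost flow in near-linear time*, preprint, arXiv:2612.21496, 2026.

[RG] T. RADZIK AND A.V. GOLDBERG, *Tight bounds on the number of minimum-mean cycle cancellations and related results*, Algorithmica, 11 (1994), pp. 226–242.

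[Z] N. ZADEH, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming, 5 (1973), pp. 255–266.
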